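# Learning Nash Equilibria in Stochastic Games with Unknown Independent Chains: A Threshold in the Payoff Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic game with independent chains, each player controls a private Markov chain and observes only its own state and payoff. Existing learning algorithms work with stationary policies. Stationary Nash equilibria (NE) are PPAD-hard, so for arbitrary rewards these algorithms reach only coarse correlated equilibria (CCE). We let policies react to payoffs after a lag of $D$ steps and show that the lag decides the complexity of equilibrium. Let $D^*$ be the number of steps in which the chains are guaranteed to contract by a factor $\epsilon$. If $D\ge 2D^*+O(1)$, two decentralized players learn an $\epsilon$-NE in polynomial time, for arbitrary rewards and unknown kernels. If $D\le(1-\delta)D^*$, no deterministic polynomial-time algorithm approximates equilibrium payoffs, even for CCE of a known two-player constant-sum game with uncontrolled chains. This bound is unconditional. For unrestricted policies the problem is EXP-complete, even when the chains mix exactly in two steps. For any number of players, one quantity $\beta$ governs whether stationary equilibria withstand payoff-dependent deviations. Such deviations gain at most $\sqrt\beta$, whereas for large $\beta$ they can gain $0.7$ and learning with $A$ actions can take $A^{\exp(\Omega(\beta))}$ steps.

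## 1 Introduction

In a stochastic game with independent chains, every player steers its own Markov chain, and the players affect one another only through their rewards. Energy users with batteries and transmitters with queues are the standard examples. A player sees its own state and its realized payoff, and nothing else. Etesami (2026) showed that this structure lets uncoordinated players learn a CCE at a cost polynomial in the sizes of the local chains. To reach a NE, that paper needs a variational-stability condition. It suggests that coarse correlation may be the limit for arbitrary rewards, because stationary NE are PPAD-hard.

These statements concern stationary policies, which ignore the payoffs that the players observe. Payoffs, however, carry two kinds of information. Averaged over a long stretch, they say something about the opponent's *policy*. This makes threats possible and creates new equilibria. Read one at a time, they say something about the opponent's current *state*, which creates new deviations. The second kind of information expires as the chains mix, and the first does not.

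The two can therefore be separated by one parameter, the number $D$ of steps that must pass before a policy may use a payoff. Lag $1$ allows all policies, and every lag allows the stationary ones. Let $1-\kappa$ be the contraction coefficient of the chains, and put
$$D^*(\epsilon)=\frac{\log(1/\epsilon)}{\log(1/(1-\kappa))}.$$
For two players, arbitrary rewards and fixed $\kappa,\delta\in(0,1)$, we obtain the following picture.

| Policy class | Complexity of $\epsilon$-NE |
|---|---|
| stationary | PPAD-hard (known) |
| lag $D\ge 2D^*+O(1)$ | learnable in polynomial time (Theorem 1) |
| lag $D\le(1-\delta)D^*$ | not in polynomial time; EXP-hard for constant $D$ (Theorem 2) |

### 1.1 Related Work

Games with independent state processes go back to Altman et al. (2008). Etesami (2022) gave their occupancy formulation and the first learning algorithms for $n$ players. Qin and Etesami (2023) treated unknown kernels, and Etesami (2026) removed the need for episodes. Stationary NE inherit the PPAD-hardness of bimatrix games (Chen et al., 2009). Jordan and Kamgarpour (2026) learn NE in quasi-polynomial time in partially observable potential games with decoupled transitions and observations.

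Littman and Stone (2005) used threats to compute NE of two-player repeated games in polynomial time, and Munoz de Cote and Littman (2008) did so for repeated stochastic games. Both assume that deviations are observed, and both enforce a Pareto-optimal outcome. Here deviations are not observed, and maximizing welfare over local policies is an NP-hard team problem (Tsitsiklis and Athans, 1985). Borgs et al. (2010) showed that threats do not remove PPAD-hardness for three players.

Our algorithm draws on several older ideas. Lehrer (1992) characterized equilibria with observable payoffs through undetectable deviations. Radner (1981) enforced agreements by testing cumulative payoffs, and Escobar and Toikka (2013) used statistical tests with private Markov types and public messages. Abreu et al. (1991) observed that delaying information can help incentives. Signaling through payoffs is familiar from multiplayer bandits (Boursier and Perchet, 2019).

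General partially observable games are hard. Liu and Zhang (2023) prove PSPACE-hardness under an observability condition, and Asadi et al. (2026) prove EXP-completeness for long-run revealing POMDPs. Chatterjee et al. (2026) show that, with public signals, a Doeblin condition on beliefs makes the uniform value approximable but not exactly computable. In those models the players control the transitions. To our knowledge, no hardness was known for independent, uncontrolled chains with a fixed contraction coefficient.

Our reductions use the refereed games of Feige and Kilian (1997), and store the referee's memory with the provers in the spirit of Feige and Shamir (1992). They also use the code-offset construction of Juels and Wattenberg (1999) and a combination lock as in Krishnamurthy et al. (2016).

### 1.2 Contributions

- **Nash equilibrium for arbitrary rewards.** Two players who know neither the kernels nor the rewards learn an $\epsilon$-NE along one trajectory in polynomial time, provided $(1-\kappa)^D\le\epsilon^2/2048$. The main step is a local search for a stationary profile at which every profitable deviation visibly lowers the opponent's payoff.

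- **Necessity of the lag.** Two independent uncontrolled chains with any $\kappa<1$ can simulate a finite-horizon partially observable zero-sum game. The players are paid to remember the state that the chains forget. This gives EXP-completeness for unrestricted policies, and a sharp threshold at $D^*$ for constant-sum games.

- **A threshold for many players.** Let $\beta_i=(1-\kappa)^D\log(|\mathcal S_i||\mathcal A_i|)$. Player $i$ gains at most $\sqrt{\beta_i}$ by deviating from a stationary NE, however many players there are. When $\beta_i$ is large, the gain can be $0.7$ and no polynomial learning time is possible.

### 1.3 Organization

Section 2 defines the model and Section 3 collects the basic estimates. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the computational lower bound, Section 7 treats many players, and Section 8 concludes. The lemmas are proved in the appendices.

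**Notation.** Logarithms are natural and $[n]=\{1,\dots,n\}$. When a distribution replaces an argument of a function, we take the expectation, independently across arguments. With two players, $j$ is the opponent of $i$. For a bit string $c$, we write $\operatorname{bin}(c)\in[0,1)$ for the number with binary digits $c$.

## 2 Problem Formulation

Player $i\in[n]$ has a finite state set $\mathcal S_i$ and a finite action set $\mathcal A_i$. Put $\mathcal X_i=\mathcal S_i\times\mathcal A_i$ and $\mathcal X=\prod_i\mathcal X_i$. At time $t\ge0$ the player is at $X_i^t=(S_i^t,A_i^t)$ and receives $r_i^t=r_i(X^t)$, where $r_i:\mathcal X\to[0,1]$ is arbitrary. We keep the two assumptions of Etesami (2026).

**Assumption 1.** Given the past, the next states are independent, and $S_i^{t+1}\sim P_i(\cdot\mid X_i^t)$.

**Assumption 2.** There is $\kappa\in(0,1]$ such that, for each stationary policy $\pi_i$, the state chain $P_i^{\pi_i}$ is irreducible and $\|(\nu-\nu')P_i^{\pi_i}\|_1\le(1-\kappa)\|\nu-\nu'\|_1$ for all distributions $\nu,\nu'$.

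Let $d\ge\max_i|\mathcal X_i|$. Let $H$ bound the expected cover time of every local chain, from any state and under any stationary policy. Expected return times are at most $H+1$, so every stationary state probability is at least $1/(H+1)$.

**Definition 1.** For an integer $D\ge1$, a *lag-$D$ policy* of player $i$ chooses the distribution of $A_i^t$ as a function of $X_i^0,\dots,X_i^{t-1}$, $S_i^t$ and $r_i^0,\dots,r_i^{t-D}$. Throughout, $p=(1-\kappa)^D$.

**Definition 2.** Given an initial state, $\mathcal G_D^T$ is the game whose strategies are the lag-$D$ policies and whose payoffs are $V_i^T(\sigma)=\frac1T\mathbb E\sum_{t<T}r_i^t$. An *$\epsilon$-NE* is a profile from which no player gains more than $\epsilon$ by deviating. An *$\epsilon$-CCE* is a distribution over profiles from which no player gains more than $\epsilon$ by a deviation chosen before the draw. A *stationary $\epsilon$-NE* is defined in the same way, using only stationary policies and long-run average payoffs.

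A profile that is an $\epsilon$-NE of $\mathcal G_D^T$ for all $T\ge T_0$ is also one for the long-run average. We will require $T_0$ to be polynomial, because the long-run average alone ignores any finite time spent on learning or computing.

## 3 Preliminaries on Occupancy Measures and Lagged Deviations

The occupancy measure of a stationary policy is its invariant distribution on $\mathcal X_i$. These measures form the polytope
$$\Omega_i=\Big\{\rho\in\Delta(\mathcal X_i):\ \sum_a\rho(s,a)=\sum_x\rho(x)P_i(s\mid x)\ \text{ for all }s\Big\}.$$
A point $\rho$ induces the policy $\pi(a\mid s)\propto\rho(s,a)$. The long-run payoff of a stationary profile is $r_i(\rho_1,\dots,\rho_n)$. Stopping times refer to the filtration $\mathcal F_t=\sigma(X^0,\dots,X^{t-1},S^t)$. The first lemma collects standard facts.

**Lemma 1.**

(a) Under a stationary policy, the laws of $X_i^{t+m}$ given any two values of $X_i^t$ are within $2(1-\kappa)^m$ in total variation.

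(b) For any policies, any $g:\mathcal X_i\to[0,1]$ and any bounded stopping time $\tau$,
$$\mathbb E\sum_{t<\tau}g(X_i^t)\le\mathbb E[\tau]\max_{\rho_i\in\Omega_i}g(\rho_i)+1/\kappa.$$

(c) Let $n=2$, let both players be stationary with occupancy profile $\rho$, and let $f:\mathcal X\to[0,1]$. Put $\Sigma_t=\sum_{u<t}(f(X^u)-f(\rho))$. Then $|\mathbb E\Sigma_t|\le4/\kappa$, and for $a,\eta>0$,
$$\mathbb P(\exists t:\ \Sigma_t<-\eta t-a-4/\kappa)\le e^{-a\eta\kappa^2/2}.$$

(d) Suppose $\|\hat P_i(\cdot\mid x)-P_i(\cdot\mid x)\|_1\le\eta$ for all $x$. If a stationary policy has occupancy $\rho_i$ under $P_i$ and an invariant state–action distribution $\hat\rho_i$ under $\hat P_i$, then $\|\hat\rho_i-\rho_i\|_1\le\eta/\kappa$.

The next lemma says that, against a stationary opponent, a lagged policy does little better than a stationary one. We need it for general objectives $f$ and for random horizons.

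**Lemma 2.** Let $n=2$. Let player $j$ be stationary with occupancy $\rho_j$, and let player $i$ use any lag-$D$ policy. For every $f:\mathcal X\to[0,1]$ and every bounded stopping time $\tau$,
$$\mathbb E\sum_{t<\tau}f(X^t)\le\Big(\max_{\rho_i\in\Omega_i}f(\rho_i,\rho_j)+2p\Big)\mathbb E[\tau]+K,\qquad K:=2D+1/\kappa .$$

## 4 A Decentralized Learning Algorithm for Two Players

In Sections 4 and 5, $n=2$. The players share a clock and the parameters $\epsilon,\gamma\in(0,1)$, $D$, $d$, $H$ and $\kappa$. They have no shared randomness and observe no signal other than their own states and payoffs. Put
$$\alpha=\frac{\epsilon}{32},\qquad\Lambda=\frac4\alpha,\qquad\xi=\alpha^2,\qquad\theta=\frac{\alpha}{2(H+1)},\qquad C=\frac4\kappa+\frac{2\log(2/\alpha)}{\xi\kappa^2}.$$

### 4.1 Probes and the Empirical Model

Learning time is divided into slots of $N$ steps, and payoffs observed while learning are rounded to multiples of $1/N$. Let $\pi_i^0$ be the uniform policy. List the pairs of $\mathcal X_i$ as $k=1,\dots,d$, with repetitions if necessary. If the $k$th pair is $(s,a)$, the *probe* $\pi_i^k$ plays $a$ at $s$ and is uniform elsewhere.

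In slot $0$ both players are uniform, and each keeps a *log* of its own states, actions and payoffs. Player $i$'s log determines its empirical kernel $\hat P_i$ and the corresponding polytope $\hat\Omega_i$. The two logs together determine the empirical rewards $\hat r_1,\hat r_2$. Undefined averages, undefined policy entries and ties are resolved by fixed rules.

### 4.2 Description of the Algorithm

For a profile $\hat\rho\in\hat\Omega_1\times\hat\Omega_2$ and a deviation $\rho_i'\in\hat\Omega_i$, define
$$G_i(\rho_i')=\big[\hat r_i(\rho_i',\hat\rho_j)-\hat r_i(\hat\rho)\big]-\Lambda\big[\hat r_j(\hat\rho)-\hat r_j(\rho_i',\hat\rho_j)\big]_+ .$$
This is the deviator's gain minus a large multiple of the harm done to the opponent.

**Algorithm 1** (for player $i$).

1. **Probe.** Play slot $0$. Then, for each $k\in[d]$, there is one slot in which $j$ plays $\pi_j^k$ while $i$ is uniform, and one with the roles reversed. For $k=0,\dots,d$, let $\hat g_i^k(x_i)$ be $i$'s mean payoff at $x_i$ in the slot assigned to $\pi_j^k$. Call $i$ *listening* if $|\hat g_i^k(x_i)-\hat g_i^0(x_i)|\ge\theta$ for some $(k,x_i)$, and fix such a pair. Wait $D$ steps.

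2. **Exchange.** Each player in turn sends a fixed-length message containing its log and whether it is listening. One bit takes $d$ slots, during which the receiver is uniform. The sender plays its $d$ probes in order to send $1$, and plays uniformly to send $0$. A listening receiver takes its mean payoff at $x_i$ in the $k$th slot. It reads $1$ if this is nearer to $\hat g_i^k(x_i)$ than to $\hat g_i^0(x_i)$, and $0$ otherwise. Wait $D$ steps.

3. **Plan**, and restart the clock.

   (a) If $i$ is not listening, it plays its *fallback*, the policy induced by a maximizer of $\hat g_i^0$ over $\hat\Omega_i$.

   (b) If $i$ is listening and $j$ is not, $i$ recomputes $j$'s fallback from the log and plays a best response in the empirical model.

   (c) If both are listening, both carry out the same computation. Start from the profile $\hat\rho$ in which each $\hat\rho_i$ attains $\hat v_i=\max_{\hat\Omega_i}\min_{\hat\Omega_j}\hat r_i$. While some player $i$ has $\max G_i>2\alpha$, replace $\hat\rho_i$ by a point with $G_i>\alpha$.

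   At the end, let $\pi_i$ be the policy induced by $\hat\rho_i$ and put $c_i=\hat r_i(\hat\rho)-2\xi$. Let the *threat* $\bar\pi_i$ be induced by a point attaining $\min_{\hat\Omega_i}\max_{\hat\Omega_j}\hat r_j=\hat v_j$. Player $i$ plays $\pi_i$ before time $\tau_i+D$ and $\bar\pi_i$ from then on, where
   $$\tau_i=\min\Big\{t:\ \sum_{u<t}(r_i^u-c_i)<-C\Big\}.$$

The final policies have lag $D$. A player who cannot hear its opponent is barely affected by it, and so has a nearly dominant policy. The next lemma makes this precise.

**Lemma 3.** For some $N=\operatorname{poly}(d,H,1/\kappa,1/\epsilon,\log(1/\gamma))$, the following hold with probability at least $1-\gamma$.

(i) A listening player reads the opponent's message correctly.

(ii) The fallback of a player who is not listening is a $4\alpha$-best stationary response to every stationary policy.

(iii) For every stationary profile, with true occupancies $\rho$ and invariant distributions $\hat\rho$ in the empirical model, $|\hat r_i(\hat\rho)-r_i(\rho)|\le\xi$ for both players.

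The search in step 3(c) ends at a profile that is nearly individually rational. At this profile each player also nearly maximizes a weighted sum of the two payoffs.

**Lemma 4.** The search stops after at most $4/\alpha$ replacements and runs in polynomial time. At the end, each player has $\hat r_i(\hat\rho)\ge\hat v_i-\alpha$, and there is $\lambda_i\in[0,\Lambda]$ with
$$\max_{\rho_i'\in\hat\Omega_i}(\hat r_i+\lambda_i\hat r_j)(\rho_i',\hat\rho_j)\le(\hat r_i+\lambda_i\hat r_j)(\hat\rho)+2\alpha .$$

## 5 Finite-Time Nash Guarantee for Arbitrary Rewards

**Theorem 1.** Consider any two-player game satisfying Assumptions 1 and 2, and suppose $(1-\kappa)^D\le\epsilon^2/2048$. Algorithm 1 reaches its final policies after a number of steps and an amount of computation polynomial in $d,H,1/\kappa,1/\epsilon,D$ and $\log(1/\gamma)$. With probability at least $1-\gamma$, these policies form an $\epsilon$-NE of $\mathcal G_D^T$ for every initial state and every
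$$T\ge T_0:=\frac{(4+\Lambda)(K+C+1)}{2\alpha}=O\Big(\frac D{\epsilon^2}+\frac{\log(2/\epsilon)}{\kappa^2\epsilon^4}\Big).$$

*Proof.* A message has $O(N\log(dN))$ bits, so the resource bounds follow from Lemmas 3 and 4. Work on the event of Lemma 3. Let $\sigma$ be the final profile. Let $\rho$ be the true occupancies of the stationary policies with which $\sigma$ begins, and put $u_i=r_i(\rho)$. We use $2p\le\xi$ and $1+\Lambda\le5/\alpha$.

If some player is not listening, then $\sigma$ is a stationary $4\alpha$-NE by Lemma 3. By Lemmas 2 and 1(c), a deviation gains at most $4\alpha+2p+(K+4/\kappa)/T\le\epsilon$.

Now suppose both players are listening. Fix $i$, write $\lambda=\lambda_i$, and let $\bar\rho_j$ be the true occupancy of the threat $\bar\pi_j$. Lemmas 3(iii) and 4 give
$$\max_{\rho_i'\in\Omega_i}(r_i+\lambda r_j)(\rho_i',\rho_j)\le u_i+\lambda u_j+12\alpha,\tag{1}$$
$$\max_{\rho_i'\in\Omega_i}r_i(\rho_i',\bar\rho_j)\le\hat v_i+\xi\le u_i+3\alpha.\tag{2}$$
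They also give $\xi\le u_k-c_k\le3\xi$ for $k=1,2$.

*No deviation.* By Lemma 1(c) with $\eta=\xi$, each player's test ever fires under stationary play with probability at most $\alpha/2$. Play under $\sigma$ therefore coincides with stationary play except with probability $\alpha$, and
$$TV_i^T(\sigma)\ge(u_i-\alpha)T-4/\kappa.\tag{3}$$

*A deviation by $i$.* Let $i$ use any lag-$D$ policy $\sigma_i'$, and put $\tau=\min(\tau_j,T)$. Before $\tau$, play is the same as if $j$ never switched. Apply Lemma 2 to $f=(r_i+\lambda r_j)/(1+\lambda)$ and use (1):
$$\mathbb E\sum_{t<\tau}(r_i^t+\lambda r_j^t)\le(u_i+\lambda u_j+17\alpha)\,\mathbb E\tau+(1+\Lambda)K.$$
By the definition of $\tau_j$, every path satisfies $\sum_{t<\tau}r_j^t\ge(u_j-3\xi)\tau-C-1$. Subtracting $\lambda$ times this inequality and using $3\Lambda\xi=12\alpha$ gives
$$\mathbb E\sum_{t<\tau}r_i^t\le(u_i+29\alpha)\,\mathbb E\tau+(1+\Lambda)(K+C+1).$$

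The next $D$ steps yield at most $D$. If $\tau+D<T$, condition on $\mathcal F_{\tau+D}$. From then on $j$ plays $\bar\pi_j$, and $i$'s continuation is again a lag-$D$ policy. By Lemma 2 and (2), the remaining steps yield at most $(u_i+4\alpha)(T-\tau)+K$ in conditional expectation. Altogether,
$$TV_i^T(\sigma_i',\sigma_j)\le(u_i+29\alpha)T+(3+\Lambda)(K+C+1).$$
By (3), the gain is at most $30\alpha+(4+\Lambda)(K+C+1)/T\le32\alpha=\epsilon$. ∎

**Remark 1.** With probability at least $1-\alpha$, equilibrium play follows one stationary profile forever. When $\kappa=1$, the theorem applies with $D=1$ and gives a NE against all policies. This case includes repeated games with independently redrawn private types and unobserved actions. When the model is given, step 3(c) alone is a deterministic polynomial-time algorithm, and $r_i(\rho)$ approximates the equilibrium payoffs within $\epsilon$.

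## 6 Intractability below the Threshold

We now show that the lag cannot be dispensed with. Suppose a player is told a password for one value of a register, and is paid for quoting a valid password $D$ steps later. The player then has a reason to report that value truthfully. A new password is issued with each report, so no password has to last long. The register can thus be carried indefinitely, although the chains forget quickly.

### 6.1 Finite-Horizon Games with a Hidden State

A *hidden-state game* $\Gamma$ has stages $h=0,\dots,L-1$, where $L$ is a power of two, and a state $z\in Z=\mathbb F_2^k$ that starts at $0$. At stage $h$ the players choose bits $b_1,b_2$, a hidden fair coin $\omega$ is tossed, and
$$(z',y_1,y_2)=\phi_h(z,b_1,b_2,\omega).$$
The state becomes $z'$, and player $i$ observes only the bit $y_i$. At the end, player 2 pays $F(z)\in[-1,1]$ to player 1. The maps $\phi_h$ and $F$ are given as tables.

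**Lemma 5.** For every language in EXP, there is a polynomial-time map from inputs $w$ to a hidden-state game $\Gamma$ and a polynomially bounded integer $M$ with the following properties. The values of $F$ are multiples of $1/M$. If $w$ is in the language, player 1 can guarantee $\mathbb EF\ge1/(3M)$. Otherwise player 2 can guarantee $\mathbb EF\le-1/(3M)$.

### 6.2 Simulation by Two Independent Chains

The *list chain* over a finite set has as states the lists of between $1$ and $D+1$ elements of that set. At each step the list is emptied with probability $\kappa$, and is otherwise cut to its $D$ newest entries. A fresh uniform element is then appended.

This chain is uncontrolled and irreducible. All its rows share a component of mass $\kappa$, so it satisfies Assumption 2. States $D+1$ steps apart are independent. Call a list *full* if it has $D+1$ entries. At a time $t\ge D$, the list is full exactly when it was not emptied in the last $D$ transitions, which has probability $p$. Its oldest entry is then the one that was newest at time $t-D$.

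Fix $\Gamma$ and $M$ as in Lemma 5, and a rational $\kappa\in(0,1)$. A *register* is a pair $q=(h,x)$ consisting of a stage and a share $x\in Z$, viewed as a vector over $\mathbb F_2$. A *key* is an affine map from registers to $\mathbb F_2$. The values of a uniform key at two distinct registers are independent and uniform.

The state of player $i$ consists of a list chain over keys, a *noise* in $\mathbb F_2\times Z$, and a *pad* that is two bits longer than a register. Noise and pad are redrawn uniformly at every step. An action is a triple $(q_i,e_i,b_i)$, consisting of a declared register $q_i=(h_i,x_i)$, a password bit and a move. The reward is computed from the joint state and action as follows.

1. Let $(\omega,\mu)$ be the sum of the two noises.
2. If $h_1\ne h_2$, set $h',z',y_1,y_2$ and the prize $\Phi$ to $0$. If $h_1=h_2=h$, let $z=0$ when $h=0$ and $z=x_1+x_2$ otherwise. Put $(z',y_1,y_2)=\phi_h(z,b_1,b_2,\omega)$ and $h'=h+1\bmod L$. Put $\Phi=F(z')$ if $h=L-1$, and $\Phi=0$ otherwise.
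3. *Issue* the registers $q_1'=(h',\mu)$ and $q_2'=(h',z'+\mu)$. The message for $i$ consists of $q_i'$, $y_i$ and a password, which is the value of the opponent's newest key at $q_i'$. Let $m_i$ be this message plus $i$'s pad.
4. Put $B_i=0$ if the opponent's list is not full. Otherwise put $B_i=1$ if $e_i$ equals the value of its oldest key at $q_i$, and $B_i=-1$ if not.

Finally, let
$$r_1=\tfrac12+\tfrac18\Big(B_1-B_2+\tfrac p2\Phi+\zeta\operatorname{bin}(m_1m_2)\Big),\qquad r_2=1-r_1,$$
where $1/\zeta$ is $24ML$ times the denominator of $p$. The quantity $B_1-B_2+\frac p2\Phi$ is a multiple of $\zeta$. Hence the payoff reveals $m_1$ and $m_2$, and each player can read its own message. The game has size $(L|Z|)^{O(D)}$.

**Lemma 6.** The player who has the guarantee in Lemma 5 has a lag-$D$ policy that earns at least
$$\frac12+\frac p{64ML}-\frac DT$$
in $\mathcal G_D^T$, against every lag-$D$ policy, for every $T$ and every initial state.

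**Theorem 2.** Fix a rational $\kappa\in(0,1)$ and $\delta\in(0,1)$. Fix a lag $D=D(\epsilon)$, computable in time polynomial in $1/\epsilon$, with $1\le D\le(1-\delta)D^*(\epsilon)$ for all small $\epsilon$. Consider the following problem.

> The input is $1/\epsilon$ in unary and a two-player game with $r_1+r_2=1$ and uncontrolled chains satisfying Assumptions 1 and 2 with this $\kappa$. It is promised that one of the players can guarantee $\frac12+3\epsilon$ in $\mathcal G_D^T$, for all $T\ge D/\epsilon$ and all initial states. Decide which one.

This problem has no deterministic polynomial-time or quasi-polynomial-time algorithm. If $D$ is constant, and in particular if $D=1$, it is EXP-complete. The same lower bounds apply to approximating within $\epsilon$ the payoff of some $\epsilon$-NE or $\epsilon$-CCE of $\mathcal G_D^T$, for any $T\ge D/\epsilon$.

*Proof.* Given an input $w$, take $\Gamma$ and $M$ from Lemma 5, and put $1/\epsilon=(256ML)^{\lceil1/\delta\rceil}$. Padding $\Gamma$ with idle stages makes $\epsilon$ as small as needed. Then $p\ge\epsilon^{1-\delta}\ge256ML\epsilon$. By Lemma 6, the constructed game satisfies the promise, and the favored player tells whether $w$ is in the language.

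For constant $D$ the construction takes polynomial time, which proves EXP-hardness. In general $D=O(\log|w|)$, and it takes time $2^{O(\log^2|w|)}$. A quasi-polynomial algorithm would then decide all of EXP in quasi-polynomial time, contradicting the time hierarchy theorem.

For membership in EXP, take $T=\lceil D/\epsilon\rceil$. Then $\mathcal G_D^T$ is a constant-sum game with perfect recall and an exponentially large tree. Such games can be solved in time polynomial in the size of the tree (Koller and Megiddo, 1992).

Finally, the favored player receives at least $\frac12+2\epsilon$ in every $\epsilon$-CCE, because it could deviate to its guaranteeing policy. An $\epsilon$-approximation of the payoff therefore identifies that player. ∎

**Remark 2.** For constant-sum games the threshold is sharp. If $2p\le\epsilon$, that is, if $D\ge D^*+O(1)$, Lemma 2 shows that neither player can beat the stationary value by more than $\epsilon$ in the long run. One linear program then solves the problem in Theorem 2.

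## 7 Stationary Equilibria with Many Players

With many players, one payoff can depend on many chains. Lemma 2 would then lose a factor of $n$. An information bound avoids this loss. Put $\beta_i=p\log|\mathcal X_i|$.

### 7.1 Robustness for Small $\beta$

**Theorem 3.** Under Assumptions 1 and 2, let $\pi$ be a stationary $\epsilon$-NE. For every lag-$D$ policy $\sigma_i$ and every $T$,
$$V_i^T(\sigma_i,\pi_{-i})\le V_i^T(\pi)+\epsilon+\sqrt{\beta_i}+\frac{D+4n/\kappa}{T}.$$

*Proof.* A channel whose rows are pairwise within total variation $c$ contracts relative entropy, and hence mutual information, by the factor $c$ (Cohen et al., 1993). We combine this with the usual tensorization argument (see Anantharam et al., 2013).

Fix $t\ge D$. Put $U=X_i^t$, and for $k\ne i$ put $Y_k=X_k^{t-D}$ and $Z_k=X_k^t$. The $Y_k$ are independent. Each $Z_k$ is generated from $Y_k$ by randomness independent of $(U,Y)$ and of the other chains. By Lemma 1(a), this channel has $c\le2p$. The chain rule and data processing give
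$$I(U;Z)=\sum_kI(U,Z_{<k};Z_k)\le2p\sum_kI(U,Z_{<k};Y_k)\le2p\sum_kI(U,Y_{<k};Y_k)=2p\,I(U;Y)\le2\beta_i.$$

By Pinsker's inequality, the law of $(U,Z)$ is within $\sqrt{\beta_i}$ of the product of its marginals. The law of $Z$ is within $2(n-1)(1-\kappa)^t$ of its stationary law $\rho_{-i}$. Hence
$$\mathbb Er_i^t\le\mathbb E\,r_i(X_i^t,\rho_{-i})+\sqrt{\beta_i}+2(n-1)(1-\kappa)^t.$$
Sum over $t$, charge $D$ for the first $D$ steps, and apply Lemma 1(b). The claim follows because $TV_i^T(\pi)\ge Tr_i(\rho)-2n/\kappa$ by Lemma 1(a). ∎

In particular, the stationary equilibria learned by Etesami (2026) under variational stability withstand all lag-$D$ deviations when $\beta_i$ is small.

### 7.2 Exponential Learning Time for Large $\beta$

When $\beta_i$ is large, one player can keep a hidden token alive across many forgetful chains by means of an erasure code. We use this to hide a combination lock.

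Fix $\kappa\in(0,1)$, $D$ and an integer $L\ge1$. Put $R=20L$, choose $q=2^k$ with $20R\le q<40R$, and put $m=\lceil6p^{-1}\log q\rceil$. Label the stages $h=0,\dots,R+1$ by distinct elements $\bar h\in\mathbb F_q$.

A *line* is an affine map $\mathbb F_q\to\mathbb F_q$. The lines form a vector space of dimension $2k$ over $\mathbb F_2$. For a linear map $G$ from lines to $\mathbb F_2^m$, let $G_E$ be its restriction to the coordinates in $E\subseteq[m]$. Let $E$ contain each coordinate independently with probability $p$. For uniformly random $G$, the map $G_E$ fails to be injective with probability at most $q^2(1-p/2)^m\le1/q$. Fix a $G$ that achieves this bound, and a linear left inverse $G_E^{-1}$ of each injective $G_E$.

Player 1 has one state and actions $(h,a,c)\in\{0,\dots,R\}\times\mathbb F_2^m\times\mathbb F_2^m$. Every other player has one action and reward $0$. Of these, $m$ run list chains over $\mathbb F_2$. Another $2k$ hold fresh uniform bits, which form a pair $(e,\mu)\in\mathbb F_q^2$. The game is indexed by a *combination* $a_1^*,\dots,a_L^*\in\mathbb F_2^m$, and player 1's reward is computed as follows.

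1. Let $E$ be the set of full lists and $w^-$ the vector of their oldest bits. The step *decodes* if $G_E$ is injective. Its incoming token $b$ is then the value at $\bar h$ of the line $G_E^{-1}(c_E+w^-)$.
2. The step is a *win* if it decodes, $h>L$ and $b=0$. It is a *pass* if it decodes, $1\le h\le L$ and $a=a_h^*$. The outgoing token $b'$ is $0$ at stage $0$ and at a win, is $b$ at a pass, and is $e$ otherwise.
3. Let $\ell'$ be the line of slope $\mu$ with value $b'$ at $\overline{h+1}$. Let $w$ be the vector of newest bits, and put $c'=w+G\ell'$. The reward is $0.99\cdot\mathbf 1\{\text{win}\}+0.01\operatorname{bin}(c')$.

**Lemma 7.** Draw the combination uniformly, and start with lists of length one and all bits uniform. For every lag-$1$ policy of player 1, the expected fraction of wins in the first $T$ steps is at most $R/q+T2^{-mL}$.

**Theorem 4.** These games satisfy Assumptions 1 and 2, and have $n\le1+\log_2|\mathcal A_1|$ and $\beta_1\le13\log L+86$. Moreover:

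(i) every stationary policy of player 1 has long-run payoff at most $0.1$;

(ii) in each game, some lag-$D$ policy has $V_1^T\ge0.8$ for all $T\ge420DL$ and all initial states;

(iii) for every learning algorithm of player 1 and every $T\le|\mathcal A_1|^{L/3}/25$, some game in the family and some initial state give $V_1^T\le0.1$.

*Proof.* We have $2k\le m$ and $4^m\le|\mathcal A_1|\le8^m$. This gives the bound on $n=1+m+2k$. It also gives $\beta_1\le3\log2\,(6\log q+1)\le13\log L+86$.

(i) A stationary policy acts independently of the other players' bits. At a decoding step after time $D$, the incoming line is therefore uniform, and the step wins with probability at most $1/q$.

(ii) At time $t$, play $h=\lfloor t/D\rfloor\bmod(R+1)$, play $a=a_h^*$ when $1\le h\le L$, and let $c$ be the string $c'$ observed at time $t-D$. Each decoding step then recovers the token sent out $D$ steps earlier. Along a sequence of stages $0,\dots,R$ spaced $D$ apart, stages $1,\dots,R$ all decode with probability at least $1-R/q\ge0.95$. In that case $19L$ of the $20L+1$ steps are wins. Complete sequences cover at least $0.95T$ steps, so $V_1^T\ge0.99\cdot0.95^2\cdot\frac{19}{21}>0.8$.

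(iii) A learning algorithm is a lag-$1$ policy that does not depend on the combination. By Lemma 7, its payoff averaged over combinations and initial states is at most $0.01+0.05+0.04$. ∎

Since $L\ge e^{(\beta_1-86)/13}$, the learning time is $|\mathcal A_1|^{\exp(\Omega(\beta_1))}$ for large $\beta_1$. For $D=1$ and fixed $\kappa$, every local chain has at most six states and $|\mathcal A_1|$ is polynomial in $L$. Thus, with unrestricted deviations, decentralized learning of even a $0.6$-CCE takes $\exp(|\mathcal A_1|^{\Omega(1)})$ steps.

## 8 Conclusion

The complexity of equilibrium in games with independent chains depends on how soon players can react to their payoffs. If they must wait about two mixing times, two players can learn a Nash equilibrium in polynomial time, whatever the rewards. If they can react within a fixed fraction of one mixing time, even coarse correlated equilibrium payoffs are intractable. In applications, the lag is a billing or reporting delay, and a system designer can choose it.

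Theorem 1 has limits. It uses a common clock, and it assumes that both players follow the learning phase. It covers two players, and in view of Borgs et al. (2010) we do not expect it to extend to three without further assumptions. For general-sum games, the range of lags between $D^*$ and $2D^*$ remains open.

## References

- D. Abreu, P. Milgrom, D. Pearce. Information and timing in repeated partnerships. *Econometrica*, 1991.
- E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, D. Sadoc Menasche. Constrained cost-coupled stochastic games with independent state processes. *Oper. Res. Lett.*, 2008.
- V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
- A. Asadi, K. Chatterjee, D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.
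- C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. *Games Econ. Behav.*, 2010.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
- J. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, G. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 1993.
- J. Escobar, J. Toikka. Efficiency in games with Markovian private information. *Econometrica*, 2013.
- S. R. Etesami. Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. arXiv:2201.12224, 2022.
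- S. R. Etesami. Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181, 2026.
- U. Feige, J. Kilian. Making games short. *STOC*, 1997.
- U. Feige, A. Shamir. Multi-oracle interactive protocols with constant space verifiers. *J. Comput. Syst. Sci.*, 1992.
- P. Jordan, M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.
- A. Juels, M. Wattenberg. A fuzzy commitment scheme. *ACM CCS*, 1999.
- D. Koller, N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.*, 1992.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- E. Lehrer. Two-player repeated games with nonobservable actions and observable payoffs. *Math. Oper. Res.*, 1992.
- M. Littman, P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decis. Support Syst.*, 2005.
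- X. Liu, K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.
- E. Munoz de Cote, M. Littman. A polynomial-time Nash equilibrium algorithm for repeated stochastic games. *UAI*, 2008.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- T. Qin, S. R. Etesami. Scalable and independent learning of Nash equilibrium policies in $n$-player stochastic games with unknown independent chains. arXiv:2312.01587, 2023.
- R. Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica*, 1981.
- J. Tsitsiklis, M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Autom. Control*, 1985.

## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Lemma 1

(a) Two pairs with different states can be played by one stationary policy. By Assumption 2, their rows in $P_i$ are within $1-\kappa$ in total variation. Two pairs with the same state can be compared through a pair with another state, so all rows are within $2(1-\kappa)$. (With only one state, the rows coincide.) Each further step contracts by $1-\kappa$.

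(b) Let $g^*=\max_{\Omega_i}g$. The optimality equation of a unichain MDP (Puterman, 1994, Section 8.4) provides a function $\chi$ with
$$g^*+\chi(s)=\max_a\big[g(s,a)+P_i\chi(s,a)\big].$$
Comparing the states where $\chi$ is largest and smallest gives $\operatorname{span}\chi\le1+(1-\kappa)\operatorname{span}\chi$, so $\operatorname{span}\chi\le1/\kappa$. The process $\sum_{u<t}(g(X_i^u)-g^*)+\chi(S_i^t)$ is a supermartingale. Optional stopping gives the claim.

(c) Let $\chi(x)=\sum_{m\ge0}(\mathbb E[f(X^m)\mid X^0=x]-f(\rho))$. By (a), $\operatorname{span}\chi\le4/\kappa$. We have $\Sigma_t=M_t+\chi(X^0)-\chi(X^t)$, where
$$M_t=\sum_{u<t}\big(\chi(X^{u+1})-\mathbb E[\chi(X^{u+1})\mid X^u]\big).$$
This is a martingale, and each increment lies conditionally in an interval of length $4/\kappa$. By Hoeffding's lemma, $\exp(-s(M_t+\eta t))$ is a supermartingale for $s=\eta\kappa^2/2$. Ville's inequality gives the tail bound.

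(d) Let $\nu,\hat\nu$ be the state marginals. Then
$$\|\hat\nu-\nu\|_1=\|\hat\nu\hat P_i^{\pi_i}-\nu P_i^{\pi_i}\|_1\le\eta+(1-\kappa)\|\hat\nu-\nu\|_1,$$
and $\|\hat\rho_i-\rho_i\|_1=\|\hat\nu-\nu\|_1$. ∎

### A.2 Proof of Lemma 2

Put $g(x_i)=f(x_i,\rho_j)$ and $\Delta_t=f(X^t)-g(X_i^t)$. Condition on $X^0,\dots,X^u$. This fixes every payoff that player $i$ may use up to time $u+D$. Until then the two local processes run on independent randomness, so $X_i^{u+D}$ and $X_j^{u+D}$ are conditionally independent. By Lemma 1(a), the conditional law of $X_j^{u+D}$ is within $2p$ of $\rho_j$. Thus $\mathbb E[\Delta_{u+D}\mid X^0,\dots,X^u]\le2p$.

The event $\{\tau>u\}$ is determined by $X^0,\dots,X^u$, so $\mathbb E\sum_{u<\tau}\Delta_{u+D}\le2p\,\mathbb E\tau$. This sum differs from $\sum_{t<\tau}\Delta_t$ by at most $2D$. Adding Lemma 1(b) for $g$ completes the proof. ∎

## Appendix B. Omitted Proofs for Section 4

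### B.1 Proof of Lemma 3

Put $p_0=1/(d(H+1))$. Each local pair has occupancy at least $p_0$ under the uniform policy, and each joint pair has occupancy at least $p_0^2$ in slot $0$. Let $\eta=c\kappa\xi p_0^3$ for a small absolute constant $c$.

In every slot both policies are stationary and are fixed at its start. Apply Lemma 1(c) with $a=\eta N$ to $f$ and to $1-f$. The slot average of $f$ is then within $2\eta+4/(\kappa N)$ of its stationary mean, except with probability $2e^{-\eta^2\kappa^2N/2}$. We use this for the indicators of all local and joint pairs, and for their products with the rewards. By Azuma's inequality, the number of transitions $x_i\to s$ in slot $0$ is within $\eta N$ of $P_i(s\mid x_i)$ times the number of visits to $x_i$, except with probability $2e^{-\eta^2N/2}$.

There are $O(dN\log(dN))$ slots. Hence some $N=O\big(\kappa^{-2}\eta^{-2}\log(d/(\kappa\eta\gamma))\big)$ makes all these estimates hold together with probability $1-\gamma$. Taking ratios, and allowing $1/N$ for rounding, we get three bounds:

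- every mean payoff used in steps 1 and 2 is within $\theta/5$ of its stationary value;
- $\|\hat r_i-r_i\|_\infty\le\xi/3$;
- every row of $\hat P_i$ is within $\kappa\xi/3$ of the true row in $\ell_1$.

The last two bounds and Lemma 1(d) give (iii). For (i), the receiver's new mean is within $2\theta/5$ of the stored estimate for the bit that was sent. It is therefore at least $3\theta/5$ from the other stored estimate.

For (ii), fix $x_i$ and put $f=r_i(x_i,\cdot)$. Let $\rho_j^k$ and $\nu_j^k$ be the occupancy and the state marginal of $\pi_j^k$. Let $\chi$ solve the Poisson equation for $f$ under $\pi_j^0$, and define
$$W(s,a)=f(s,a)+P_j\chi(s,a)-\chi(s)-f(\rho_j^0).$$
Then $W$ averages to zero over the actions at each state, and $f(\rho_j)-f(\rho_j^0)=W(\rho_j)$ for all $\rho_j\in\Omega_j$. For the probe $k$ at $(s,a)$, this difference equals $\nu_j^k(s)W(s,a)$.

If $i$ is not listening, each such difference is at most $2\theta$ in absolute value. Hence $\|W\|_\infty\le2\theta(H+1)=\alpha$, and $|r_i(x_i,\rho_j)-r_i(x_i,\rho_j^0)|\le\alpha$ for all $x_i$ and $\rho_j$. By Lemma 1(d), the empirical objective of any policy of $i$ is then within $\alpha+\theta/5+\xi/3\le2\alpha$ of its true payoff against any $\rho_j$. The empirical maximizer is therefore a $4\alpha$-best response. ∎

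### B.2 Proof of Lemma 4

Consider a replacement in which the mover gains $g$, and let $l\ge0$ be the positive part of the opponent's loss. Then $g>\alpha+\Lambda l$, so $\hat r_1+\hat r_2$ rises by at least $g-l\ge g/2$. This sum lies in $[0,2]$, so the gains total at most $4$. There are thus at most $4/\alpha$ replacements, and the losses total at most $4/\Lambda=\alpha$. Initially each player has at least $\hat v_i$, so at the end it has at least $\hat v_i-\alpha$.

Next,
$$G_i(\rho_i')=\min_{\lambda\in[0,\Lambda]}\big[(\hat r_i+\lambda\hat r_j)(\rho_i',\hat\rho_j)-(\hat r_i+\lambda\hat r_j)(\hat\rho)\big].$$
At the end $\max G_i\le2\alpha$, and the minimax theorem provides $\lambda_i$.

Maximin points, threats and maximizers of $G_i$ are solutions of linear programs. To keep bit lengths bounded, write a maximizer of $G_i$ as a convex combination of at most $d+1$ vertices of $\hat\Omega_i$. Then round the weights to a fixed grid of mesh $O(\alpha/(d\Lambda))$. This changes $G_i$ by less than $\alpha$, as the replacement rule allows. ∎

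## Appendix C. Omitted Proofs for Section 6

### C.1 Proof of Lemma 5

Feige and Kilian (1997) proved the following. Every language in EXP has a probabilistic polynomial-time referee, with private coins, that exchanges private messages with two provers and names a winner. If the input is in the language, prover 1 has a strategy that wins with probability at least $2/3$ against every opponent. Otherwise prover 2 has one.

Unroll the interaction on input $w$ into a straight-line program of $W$ bits, where $W$ is a polynomially bounded power of two. Each bit is a coin, a bit supplied by a designated prover, or the NAND of two earlier bits. Some bits are shown to a designated prover once they are computed. The last bit gives the verdict $\mathsf v\in\{\pm1\}$, with $+1$ for prover 1.

The game $\Gamma$ first draws a hidden uniform index $J\in[W]$. It then spends a constant number of stages on each program bit. For a NAND, both players report their shares of the two inputs, and the sums of the reports are used as the input values. Each computed bit is split, with a fresh coin, into two shares that add up to it. Each player is shown its own share, and also the bit itself if the program says so.

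The two shares of bit $J$ are stored. Player $i$'s flag $f_i$ is set to $1$ if it ever misreports its share of that bit. The payoff is
$$F=\frac{\mathsf v-2Wf_1+2Wf_2}{M},\qquad M=2W+1.$$
The state holds $J$ and constantly many other bits, so $|Z|$ and $L$ are $O(W)$.

Suppose $w$ is in the language. The other case is symmetric. Player 1 reports truthfully and supplies bits according to the winning strategy. Let $s$ be the probability that player 2 ever misreports. All signals and moves are independent of $J$, so $\mathbb Ef_2\ge s/W$.

Now modify player 2 so that, from the moment it would first misreport, it reports truthfully and supplies zeros. The modified game runs the referee correctly. Player 2's shares are fresh uniform bits, so they amount to private randomness. The modified verdict therefore has mean at least $1/3$. It differs from the real verdict with probability at most $s$. Hence $M\,\mathbb EF\ge(1/3-2s)+2s=1/3$. ∎

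### C.2 Proof of Lemma 6

Suppose player 1 can guarantee $v=1/(3M)$ in $\Gamma$. The argument for player 2 is the same, because each issued share on its own is uniform and independent of $z'$.

Split time into $D$ *threads* according to $t\bmod D$. At times $t<D$, player 1 declares stage $0$. At a time $t\ge D$, it declares the register and the password issued to it at time $t-D$. An *episode* begins whenever it declares stage $0$, and lasts within that thread until stage $0$ is issued again. An episode has at most $L$ steps. Within an episode, player 1 chooses its moves by its guaranteeing strategy, using only that episode's moves and signals and fresh randomness.

Player 2 *lies* at $t\ge D$ if it declares a register other than the one issued to it at $t-D$. Let $\Xi$ be the expected number of lies at times $D<t<T$.

**Step 1: Passwords.** Fix $t>D$. Player 1's password is correct whenever it is checked, so $\mathbb EB_1^t=p$.

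Player 2's action at $t$ depends on its own states and coins and on the payoffs up to $t-D$. Consider the key appended to player 1's list at $t-D$. This key is independent of the register then issued to player 2, and it enters player 2's information only through its value at that register. Whether player 1's list is full at $t$ is independent of the key and of that information.

If player 2 lies, the value of the key at the declared register is conditionally uniform. So $\mathbb EB_2^t\le p\,\mathbb P(\text{no lie at }t)$, and
$$\mathbb E\sum_{t<T}(B_1^t-B_2^t)\ge p\,\Xi-4D.\tag{4}$$

**Step 2: One episode.** Consider an episode that begins at a time $t_0>D$, and condition on everything before $t_0$. Let $\Phi_e$ be its prize and $I_e$ the indicator that player 2 lies during it. We claim that
$$\mathbb E[\Phi_e+2I_e]\ge v.\tag{5}$$

Until player 2 lies, the episode is a play of $\Gamma$. Its coins are fair, because each contains player 1's fresh noise. Before the last stage, a payoff in the episode is a function of $y_2$, player 2's own state, the known stage, and the following quantities:

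- $B_1$, which says only whether player 2's own list is full;
- $m_1$, which is uniform because of player 1's fresh pad;
- player 2's new share, which is uniform because of player 1's fresh noise;
- its new password and $B_2$, which are functions of its register, its action and player 1's list.

The two uniform quantities are independent of the play of $\Gamma$ so far and of everything player 2 has seen. Player 1's moves do not depend on the lists, and its behavior in other threads does not depend on this thread. Hence a player 2 in $\Gamma$, given only the signals $y_2$, can generate all remaining observations with the correct joint law, including those in the other threads.

Run the opposing policy on these observations until its first lie in the episode, and move arbitrarily afterwards. This is a strategy in $\Gamma$, so the resulting payoff $F$ has mean at least $v$. If $I_e=0$, then $\Phi_e=F$. If $I_e=1$, then $\Phi_e+2\ge F$. This proves (5).

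**Step 3: Summation.** Episodes that begin in $(D,T-DL]$ end before $T$. Every thread begins an episode in any $DL$ consecutive time steps, so there are at least $T/L-3D$ of them. Whether an episode begins at $t_0$ is decided before $t_0$, so (5) may be summed over these episodes. In each thread, the remaining episodes pay at most three prizes before $T$. Thus
$$\mathbb E\sum_{t<T}\Phi^t+2\Xi\ge vT/L-6D.$$
Multiplying by $p/2$ and combining with (4),
$$\mathbb E\sum_{t<T}\Big(B_1^t-B_2^t+\frac p2\Phi^t\Big)\ge\frac{pvT}{2L}-7D.$$
The term containing $\zeta$ changes a payoff by at most $\zeta/8\le p/(192ML)$. The guarantee is therefore at least $\frac12+\frac p{48ML}-\frac p{192ML}-\frac DT$, as claimed. ∎

## Appendix D. Omitted Proofs for Section 7

### D.1 Proof of Lemma 7

Fix a combination. Condition first on the pairs $(e^t,\mu^t)$, the emptying times and player 1's coins. Then $c'^t$ equals $w^t$ plus a function of the earlier $w$'s. Hence the strings $c'^t$ are independent and uniform, and they are independent of the variables just listed.

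Now condition instead on all the $c'^t$, the emptying times and player 1's coins. The pairs $(e^t,\mu^t)$ remain independent and uniform. Player 1's action at time $t$ becomes a function of the earlier win indicators. No step before time $D$ decodes. At a decoding step $s$, substituting $w^{s-D}=c'^{s-D}+G\ell'^{s-D}$ gives
$$b^s=b'^{s-D}+\mu^{s-D}\big(\overline{h^s}-\overline{h^{s-D}+1}\big)+\Delta^s.\tag{6}$$
Here $\Delta^s$ is the value at $\overline{h^s}$ of the line $G_E^{-1}(c^s+c'^{s-D})_E$, so it is determined by the conditioning and the action. Call step $s$ *linked* if $h^s=h^{s-D}+1$.

Fix the win indicators before $t$. This fixes all actions up to $t$, and it fixes which steps are passes. Suppose that step $t$ decodes and $h^t>L$. Start at $s=t$, and move from $s$ to $s-D$ as long as $s$ is linked and $s-D$ is a pass. When this stops, there are four cases.

1. Step $s$ is not linked. By (6), $b^t$ is a nonzero multiple of $\mu^{s-D}$ plus terms that do not involve it.
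2. Step $s$ is linked and step $s-D$ sent out its fresh token. Then $b^t$ is $e^{s-D}$ plus terms that do not involve it.
3. Step $s$ is linked and step $s-D$ is a win. Then $s=t$ and $b^t=\Delta^t$.
4. Step $s$ is linked and step $s-D$ has stage $0$. Then the player entered the whole combination at times $t-LD,\dots,t-D$. Call this an *opening*.

In cases 1 and 2, the variable in question has been carried only through passes, all at stages at most $L$. It has therefore affected no earlier win indicator, and step $t$ wins with conditional probability exactly $1/q$.

Until the first opening, the observations thus follow a reference process with these rules. A step that does not decode, or has $h\le L$, is not a win. A step in case 3 wins exactly when $\Delta^t=0$. Every other step wins with probability $1/q$. The reference process does not depend on the combination.

Couple the real and reference processes until the first opening. For a uniform combination, the reference process enters it before time $T$ with probability at most $T2^{-mL}$. In the reference process, wins come in linked runs of at most $R$ steps, and a run starts at a given time with probability at most $1/q$. Its expected fraction of wins is therefore at most $R/q$. Adding the two bounds proves the lemma. ∎
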